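# Finite expected length of inexact proximal stochastic second-order methods for convex and hidden convex composite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The inexact proximal stochastic second-order (IPSS) method of Wang and Zhang combines variance-reduced gradients, inexact proximal steps, and metrics restricted only by eigenvalue bounds. Its known guarantees concern a randomly selected iterate. We ask whether the iterates themselves converge. We first prove that, for a convex function on $\mathbb R^d$ with a minimizer, a strong descent condition that holds only in conditional expectation forces finite expected length. No Kurdyka–Łojasiewicz inequality is needed. We apply this to objectives that attain their minimum and are convex, or become convex after a bi-Lipschitz change of variables. For smooth components and the original parameter conditions, IPSS converges almost surely to a minimizer if its tolerances $\varepsilon_k$ are nonincreasing and $\sum\sqrt{\varepsilon_k}<\infty$. For $\nu$-Hölder gradients with $\nu<1$, let the metrics have bounded condition number and nondecreasing scale $\kappa_k$, with $\kappa_k\varepsilon_k$ nonincreasing. The expected length is then finite if $\sum\kappa_k^{-1/(1-\nu)}$ and $\sum\sqrt{\varepsilon_k/\kappa_k}$ converge. Planar examples show that these summability conditions cannot be weakened when the bound on the condition number exceeds one.

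**Keywords:** Stochastic gradient, variable metric, inexact subproblem solution, variance reduction, (weakly) smooth function, hidden convexity, convergence of iterates

**Mathematics Subject Classification 2020:** 65K05, 90C15, 90C25, 90C26

## 1 Introduction

We study the composite problem

$$\min_{x\in\mathbb R^d}\ F(x)=f(x)+h(x),\qquad f(x)=\frac1n\sum_{i=1}^nf_i(x).\tag{1.1}$$

The components $f_i$ have Lipschitz or Hölder continuous gradients and need not be convex. The function $h:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is proper, closed and convex.

The IPSS method of Wang and Zhang [16] obtains $x_{k+1}$ by approximately minimizing

$$q_k(x)=\langle v_k,x\rangle+\tfrac12\|x-x_k\|_{B_k}^2+h(x),\tag{1.2}$$

where $v_k$ is a variance-reduced gradient. No relation between $B_k$ and $B_{k+1}$ is imposed. The analysis in [16] bounds the stationarity of a randomly selected iterate. It leaves a natural question: if the method is allowed to keep running, does $x_k$ converge, and how small must the subproblem errors and the steps be for this to happen?

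Three techniques are commonly used to prove convergence of iterates. The first is quasi-Fejér monotonicity. It applies to convex problems, but requires summable control of the changes in the metric; see Combettes and Vũ [5] and Salzo [14].

The second is the Kurdyka–Łojasiewicz (KL) inequality [1, 2]. It allows arbitrary bounded metrics [10] and has been used for variance-reduced methods [8, 17]. However, it can fail even for a smooth convex function on the plane [4].

The third is the theory of self-contracted curves [6, 7, 11, 15]. Böhm and Daniilidis [3] used it to prove that exact proximal gradient iterates in a fixed metric have finite length on solvable convex problems. It requires a geometric inequality at every step. The iterates of IPSS satisfy no such inequality: they can move uphill, and the noise can be as large as the step itself.

### Contributions

Our main result, Theorem 3.1, shows that descent in expectation is enough. In its simplest form, let $F$ be convex and differentiable with a minimizer $x^*$. Consider a random sequence that stops at stationary points and satisfies

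$$\mathbb E[F(x_{k+1})\mid\mathcal F_k]\le F(x_k)-c\,\|\nabla F(x_k)\|\;\mathbb E[\|x_{k+1}-x_k\|\mid\mathcal F_k]\tag{1.3}$$

for some $c\in(0,1]$. Then

$$\mathbb E\sum_{k\ge0}\|x_{k+1}-x_k\|\le\Gamma(d,c)\,\|x_0-x^*\|.$$

Condition (1.3) is the strong descent condition of Absil, Mahony and Andrews [1], taken in expectation. The steps need no moment beyond the first, and the sublevel sets may be unbounded. We know of no earlier length bound under such a condition without a KL-type hypothesis.

We then answer the question for IPSS, assuming that $F$ has a minimizer and is convex up to a bi-Lipschitz change of variables. This includes nonconvex objectives. The metric may depend on the current sample. The scale of the metrics and the tolerances must satisfy the monotonicity assumption A2 below.

- For smooth components, under the parameter conditions of [16, Theorem 3.1], the threshold for convergence is $\sum\sqrt{\varepsilon_k}<\infty$ (Theorems 4.1 and 4.3).
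- For weakly smooth components and exact subproblem solutions, the threshold is $\sum\kappa_k^{-1/(1-\nu)}<\infty$ (Theorems 4.2 and 4.3). The growth exponent $1-\nu$ used in [16] is exactly the critical one.

The constant $\Gamma$ produced by our proof grows extremely fast with $d$, and we do not optimize it. Theorem 4.3 shows that at least exponential growth is unavoidable for IPSS.

### Notations and Organizations

We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_B^2=x^{\mathsf T}Bx$, and $\partial_\varepsilon h$ for the $\varepsilon$-subdifferential. The analysis in [16] uses a fixed reference matrix $M$. The substitution $x\mapsto M^{1/2}x$ reduces it to $M=I$, which we assume. Our constant $L$ is their $1/\gamma$.

Section 2 recalls IPSS and proves two one-step estimates. Section 3 proves the length bound for general random processes. Section 4 applies it to smooth and weakly smooth problems and gives the counterexamples. Section 5 is a summary.

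## 2 Framework of the IPSS algorithm

We number all inner iterations by one counter and omit the random termination.

**Algorithm 2.1** (IPSS [16])

**Input:** $x_0\in\operatorname{dom}h$, epoch length $m$, batch size $b$, tolerances $\varepsilon_k\ge0$.

For $k=0,1,2,\dots$:

1. Set $\tilde x=x_{m\lfloor k/m\rfloor}$.
2. Draw a sample $\mathcal K$ of $b$ indices uniformly, with or without replacement, independently of the past.
3. Set $v_k=\frac1b\sum_{i\in\mathcal K}\big(\nabla f_i(x_k)-\nabla f_i(\tilde x)\big)+\nabla f(\tilde x)$.
4. Choose a symmetric matrix $B_k\succ0$ and a point $x_{k+1}$ with $q_k(x_{k+1})\le\min q_k+\varepsilon_k$.

In [16], $x_{k+1}$ is an *$(\bar\varepsilon,\hat\varepsilon)$-solution*. This means that some $u$ with $\|u\|_{B_k}^2\le2\bar\varepsilon$ satisfies

$$B_k(x_k-x_{k+1}-u)-v_k\in\partial_{\hat\varepsilon}h(x_{k+1}).$$

Such a point satisfies Step 4 with $\varepsilon_k=\bar\varepsilon+\hat\varepsilon$ by [16, (2.6)].

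Let $\mathcal F_k$ be the history up to the computation of $x_k$. The choices in Step 4 need only be $\mathcal F_{k+1}$-measurable. We use three assumptions.

**A1** The $f_i$ are continuously differentiable, and for some $L>0$ and $\nu\in(0,1]$,
$$\frac1n\sum_{i=1}^n\|\nabla f_i(x)-\nabla f_i(y)\|^2\le L^2\|x-y\|^{2\nu}\qquad\forall x,y.$$

**A2** We have $\kappa_kI\preceq B_k\preceq C\kappa_kI$ for a constant $C\ge1$. The sequences $\kappa_k>0$ and $\varepsilon_k$ are deterministic, $\kappa_k$ is nondecreasing, and $\kappa_k\varepsilon_k$ is nonincreasing.

**A3** The function $F$ has a minimizer $x^*$, with value $F^*$. There is a map $\Phi$ from $\operatorname{dom}h$ onto a convex subset of $\mathbb R^d$ such that $F\circ\Phi^{-1}$ is convex and, for some $\Lambda\ge1$,
$$\|x-y\|\le\|\Phi(x)-\Phi(y)\|\le\Lambda\|x-y\|\qquad\forall x,y\in\operatorname{dom}h.$$

Assumption A3 is a form of hidden convexity [9], and the algorithm does not use $\Phi$. For convex $F$ one takes the identity. A nonconvex example is $F(y,z)=\sqrt{1+(z-\sin y)^2}$.

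Put $s_k=x_{k+1}-x_k$ and $\xi_k=v_k-\nabla f(x_k)$. Assumption A1 gives the standard bounds

$$|f(y)-f(x)-\langle\nabla f(x),y-x\rangle|\le\frac{L}{1+\nu}\|y-x\|^{1+\nu},\qquad
\mathbb E[\|\xi_k\|^2\mid\mathcal F_k]\le\frac{L^2}{b}\|x_k-\tilde x\|^{2\nu}.\tag{2.1}$$

Define

$$\phi_k(y)=\langle\nabla f(x_k),y-x_k\rangle+h(y)-h(x_k),\qquad
P_k=-\min_y\Big\{\phi_k(y)+\frac{C\kappa_k}{2}\|y-x_k\|^2\Big\}.$$

The number $P_k$ is nonnegative and $\mathcal F_k$-measurable. It is a multiple of the quantity $\mathcal D_h$ in [16]. Let $\bar x_k$ minimize $\bar q_k=\phi_k+\frac12\|\cdot-x_k\|_{B_k}^2$. The next lemma is a variant of [16, Lemmas 2.2 and 3.2].

**Lemma 2.1.** *Under A1 and A2,*

$$\|\bar x_k-x_k\|\le\sqrt{\frac{2CP_k}{\kappa_k}},\qquad
\|s_k\|\le\sqrt{\frac{2CP_k}{\kappa_k}}+\frac{\|\xi_k\|}{\kappa_k}+\sqrt{\frac{2\varepsilon_k}{\kappa_k}},\tag{2.2}$$

$$F(x_{k+1})\le F(x_k)-P_k+\frac{\|\xi_k\|^2}{\kappa_k}+2\varepsilon_k+\frac{L}{1+\nu}\|s_k\|^{1+\nu}-\frac{\kappa_k}{2}\|s_k\|^2.\tag{2.3}$$

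*Proof.* Drop the index $k$, write $x^+=x_{k+1}$, and let $\hat x$ minimize $q$. The functions $q$ and $\bar q$ are $\kappa$-strongly convex and differ by $\langle\xi,\cdot\rangle$ plus a constant. Hence
$$\|x^+-\hat x\|^2\le2\varepsilon/\kappa,\qquad\|\hat x-\bar x\|\le\|\xi\|/\kappa.$$
Since $B(x-\bar x)\in\partial\phi(\bar x)$ and $\phi(x)=0$, we have $\phi(\bar x)\le-\kappa\|\bar x-x\|^2$. Testing the definition of $P$ at $y=x+(\bar x-x)/C$ gives $P\ge\kappa\|\bar x-x\|^2/(2C)$. This proves (2.2).

Next, $q(x^+)\le q(\bar x)-\frac\kappa2\|\bar x-\hat x\|^2+\varepsilon$ and $\bar q(\bar x)\le-P$. Two applications of Young's inequality give

$$\bar q(x^+)\le-P+\langle\xi,\bar x-\hat x\rangle-\frac\kappa2\|\bar x-\hat x\|^2+\langle\xi,\hat x-x^+\rangle+\varepsilon\le-P+\frac{\|\xi\|^2}{\kappa}+2\varepsilon.$$

Now (2.3) follows from (2.1) and $\phi(x^+)\le\bar q(x^+)-\frac\kappa2\|s\|^2$. □

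As in [12], we replace Hölder terms by a quadratic plus a constant. Define

$$\chi_k=\sup_{r\ge0}\Big\{\frac{L}{1+\nu}r^{1+\nu}+\frac{2m^2L^2}{b\kappa_k}r^{2\nu}-\frac{\kappa_k}{2}r^2\Big\}\in[0,\infty].\tag{2.4}$$

**Lemma 2.2.** *Suppose that A1–A3 hold and $\chi_k<\infty$. For every $y\in\operatorname{dom}h$,*

$$F(x_k)\le F(y)+2\sqrt{C\kappa_k(P_k+\chi_k)}\,\|\Phi(y)-\Phi(x_k)\|+P_k+\chi_k.$$

*Proof.* Let $R=\|\Phi(y)-\Phi(x_k)\|$. For $\theta\in(0,1]$ put $y_\theta=\Phi^{-1}((1-\theta)\Phi(x_k)+\theta\Phi(y))$, so that $\|y_\theta-x_k\|\le\theta R$. By A3, (2.1), and the definitions of $P_k$ and $\chi_k$,

$$\theta(F(y)-F(x_k))\ge F(y_\theta)-F(x_k)\ge\phi_k(y_\theta)-\frac{L}{1+\nu}\|y_\theta-x_k\|^{1+\nu}\ge-P_k-\chi_k-C\kappa_k\theta^2R^2.$$

Divide by $\theta$ and use $\inf_{0<\theta\le1}(E/\theta+A\theta)\le E+2\sqrt{EA}$, which holds for all $E,A\ge0$. □

## 3 Processes that descend in expectation

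This section is independent of IPSS. We divide a process into phases, according to the first times at which its slope falls below $\lambda_0,\lambda_0/2,\lambda_0/4,\dots$. The expected length of a phase is bounded by a constant times its initial optimality gap divided by its slope threshold. We show that, on every sample path, the sum of these ratios is a small fraction of the length already travelled, except at a bounded number of scales. A stopping argument then finishes the proof.

### 3.1 A geometric lemma

**Definition 3.1.** Let $\eta\in(0,1]$. An *$\eta$-chain* in $\mathbb R^d$ is a finite sequence $(y_i,a_i,t_i,D_i)$, with $y_i,a_i\in\mathbb R^d$, $\|a_i\|\le1$ and $D_i>0$, such that for every $i$ and every $j>i$,

$$\|y_i\|\le t_i,\qquad\|y_j-y_i\|\le t_j-t_i,\tag{3.1}$$

$$\langle a_i,y_i\rangle\ge D_i-\eta t_i,\qquad\langle a_i,y_i-y_j\rangle\ge D_i-\eta(t_j-t_i).\tag{3.2}$$

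For an interval $I$ put $\mu(I)=\sum_{t_i\in I}D_i$. A number $T>0$ is *$\beta$-rich* if $\mu([0,T])\ge\beta T$.

Thus $t_i$ is a clock that dominates length, and $D_i$ is an approximate margin separating $y_i$ from the origin and all later points. Since $D_i>0$, the $t_i$ are positive and strictly increasing.

**Lemma 3.1.** *For every integer $d\ge0$ and every $\beta\in(0,1]$, there are $\eta\in(0,1]$ and $N\ge1$ such that no $\eta$-chain in $\mathbb R^d$ has $\beta$-rich numbers $T_1,\dots,T_N$ with $T_{s+1}\ge2T_s$ for all $s<N$.*

Telescoping over a finite net of directions, used in Step 3 below, is taken from the theory of self-contracted curves [7] and goes back to the mean-width argument of [11]. Induction on the dimension is used for such curves in [15].

*Proof.* For $d=0$, (3.2) gives $D_i\le\eta(t_{i+1}-t_i)$ and $D_i\le\eta t_i$. Hence $\mu([0,T])\le2\eta T$, and we take $\eta=\beta/3$ and $N=1$.

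Let $d\ge1$, and let $\eta_1,N_1$ be the constants for $(d-1,\beta/8)$. Put

$$\theta=\frac{\eta_1}{4(d+1)},\qquad\delta_0=2^{-N_1}\theta\eta_1,\qquad\delta=\tfrac12(1+1/\delta_0)^{-(d+1)}.$$

Fix a $\delta/2$-net of the unit sphere, consisting of $Q$ unit vectors, and put

$$\omega=\frac{\beta\delta}{40Q},\qquad\eta=\frac{\delta\omega}{2}.$$

Note that $\delta\le\delta_0\le\theta$ and $\eta\le\eta_1/2$. Consider any $\eta$-chain.

*Step 1: indices followed by enough mass.* For a $\beta$-rich $T$, let $A_T$ be the set of indices $k$ such that $t_k\le T$ and
$$\mu([t_k,t_k+r])\ge\beta r/4\qquad\text{for all }r\in[0,T].$$
Take the first index with $t_k\le T$ outside $A_T$, together with an interval $[t_k,t_k+r]$ on which this inequality fails. Repeat with the first such index beyond that interval, and so on. The intervals are disjoint and lie in $[0,2T]$, so their total mass is at most $\beta T/2$. Therefore

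$$\sum_{k\in A_T}D_k\ge\beta T/2.\tag{3.3}$$

*Step 2: directions seen from $k\in A_T$ cannot cancel.* Call $y_j$, $j>k$, a *target* of $k$ if $\|y_j-y_k\|\ge\omega(t_j-t_k)$. Call $0$ a target if $\|y_k\|\ge\omega t_k$. Write a target as $y_k+\rho u$, with $\rho>0$ and $\|u\|=1$. If $i\ge k$ and $t_i-t_k<\rho$, then

$$\langle a_i,y_i-y_k\rangle-D_i\ge\rho\,(\langle a_i,u\rangle-\delta).\tag{3.4}$$

Indeed, for the target $y_j$ we have $t_i<t_k+\rho\le t_j$, and the error in (3.2) is at most $\eta\rho/\omega$. For the target $0$ we have $t_i\le2t_k$, and the error is at most $2\eta\rho/\omega=\delta\rho$.

Take $p\le d+1$ targets with $\rho_1\le\dots\le\rho_p$ and $\rho_1\le T$, and weights $w_l\ge0$ of sum at most one. We claim that

$$E:=\Big\|\sum_lw_lu_l\Big\|+\delta\ \ge\ \delta_0w_1.\tag{3.5}$$

By rescaling, we may assume that the weights sum to one. Suppose that $E<\delta_0w_1$, and consider the indices $i\ge k$ with $t_i-t_k\le\theta\rho_1$.

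Multiply (3.4) by $w_l/\rho_l$ and sum over $l$. The resulting right side is at least $-E$, and $\sum_lw_l/\rho_l\ge w_1/\rho_1$. Hence

$$\langle a_i,y_i-y_k\rangle\ge D_i-\delta_0\rho_1.\tag{3.6}$$

The left side of (3.4) is at most $\theta\rho_1$, so $\langle a_i,u_l\rangle\le\theta+\delta$ for every $l$. Let $u$ be a direction of largest weight $w\ge1/(d+1)$. Then $w\langle a_i,u\rangle\ge-E-\theta\ge-2\theta$. Consequently

$$|\langle a_i,u\rangle|\le2(d+1)\theta=\eta_1/2.\tag{3.7}$$

Let $\Pi$ be the orthogonal projection onto $u^\perp$. Put $r_0=2^{-N_1}\theta\rho_1$, so that $\delta_0\rho_1=\eta_1r_0$. By (3.7), $\langle\Pi a_i,\Pi v\rangle\ge\langle a_i,v\rangle-\frac{\eta_1}2\|v\|$ for all $v$. Together with (3.1), (3.2) and (3.6), this shows that

$$\big(\Pi(y_i-y_k),\ \Pi a_i,\ t_i-t_k+r_0,\ D_i\big)$$

is an $\eta_1$-chain in dimension $d-1$. For $s=1,\dots,N_1$, its mass on $[0,2^sr_0]$ is

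$$\mu([t_k,t_k+(2^s-1)r_0])\ge\tfrac\beta4(2^s-1)r_0\ge\tfrac\beta8\,2^sr_0,$$

because $k\in A_T$. This contradicts the induction hypothesis and proves (3.5).

Now suppose that all $\rho_l\le T$ and that the weights sum to one. Applying (3.5) to the targets $l,\dots,p$ gives $\delta_0w_l\le E+\sum_{l'<l}w_{l'}$. Iterating yields $1\le(1+1/\delta_0)^{d+1}E$, that is, $\|\sum_lw_lu_l\|\ge\delta$. By Carathéodory's theorem, the directions of all targets within distance $T$ of $y_k$ have a convex hull at distance at least $\delta$ from the origin.

*Step 3: some $k\in A_T$ satisfies $\|y_k\|\ge2\omega T$.* By Step 2 and separation, each $k\in A_T$ has a net vector $e_k$ such that $\langle e_k,y_k-y_j\rangle\ge\frac\delta2\|y_k-y_j\|$ for all its targets $y_j$ with $t_j\le T$. A later point that is not a target satisfies $\|y_k-y_j\|<\omega(t_j-t_k)$. In both cases, for $j\in A_T$ with $j>k$,

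$$\langle e_k,y_k-y_j\rangle\ge\tfrac\delta2\|y_k-y_j\|-2\omega(t_j-t_k)\ge\tfrac\delta2D_k-3\omega(t_j-t_k),\tag{3.8}$$

where the last inequality uses (3.2).

Suppose that $\|y_k\|<2\omega T$ throughout $A_T$. Group the indices of $A_T$ by the value of $e_k$, and sum (3.8) over consecutive members of a group. The members other than the last have total mass at most $14\omega T/\delta$. The last has mass at most $3\omega T$, by (3.2). Hence
$$\sum_{k\in A_T}D_k\le17Q\omega T/\delta<\beta T/2,$$
contrary to (3.3).

*Step 4: counting the scales.* Choose an integer $q$ with $2^q\ge1/(\delta\omega)$, and put $N=qQ+1$. If $T_1,\dots,T_N$ existed, then $Q+1$ of them would have successive ratios at least $2^q$. Choose an index from Step 3 for each of these. Two of the indices, say $k\in A_T$ and $j\in A_{T'}$ with $T<T'$, satisfy

$$\Big\|\frac{y_k}{\|y_k\|}-\frac{y_j}{\|y_j\|}\Big\|\le\delta.$$

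We have $\|y_k\|\le t_k\le T$ and $t_j\ge\|y_j\|\ge2\omega T'\ge2T/\delta$. Thus $j>k$ and $\|y_j-y_k\|\ge\omega T'\ge T$. Both $0$ and $y_j$ are therefore targets of $k$, at distances $\rho_1\le T\le\rho_2$. Their directions satisfy
$$\|u_1+u_2\|\le\delta+2\|y_k\|/\|y_j\|\le2\delta.$$
With weights $1/2$, (3.5) gives $2\delta\ge\delta_0/2$. This is impossible, since $2\delta\le\delta_0^2$ and $\delta_0<1/2$. □

### 3.2 Points with geometrically decreasing slopes

The next lemma takes the place of the KL inequality. It assumes no descent.

**Lemma 3.2.** *Let $\Psi:\mathbb R^d\to[0,\infty]$ be convex with $\Psi(0)=0$. Let $\alpha,\lambda_0>0$ and $\lambda_i=2^{-i}\lambda_0$. Suppose that a finite sequence of points $y_i$ and real numbers $W_i,t_i$, indexed from $0$, satisfies*

$$\Psi(y_i)\le W_i\le\Psi(y)+\lambda_i\|y-y_i\|+\alpha\lambda_i^2\qquad\forall y,\tag{3.9}$$

$$t_0\ge\|y_0\|+\alpha\lambda_0,\qquad t_{i+1}-t_i\ge\|y_{i+1}-y_i\|.$$

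*Put $S_I=\sum_{i\le I}W_i/\lambda_i$. Then the following hold.*

*(a) $S_I\le6t_I$ for every $I$.*

*(b) For every $\beta\in(0,1]$ there is $N$, depending only on $d$ and $\beta$, such that no indices $I_1<\dots<I_N$ satisfy both $S_{I_s}\ge\beta t_{I_s}$ for all $s\le N$ and $t_{I_{s+1}}\ge2t_{I_s}$ for all $s<N$.*

*Proof.* By (3.9), $\Psi$ lies above the finite concave function $W_i-\alpha\lambda_i^2-\lambda_i\|\cdot-y_i\|$. Some affine function lies between the two, and its gradient has norm at most $\lambda_i$. Thus there is $a_i$ with $\|a_i\|\le1$ and

$$\langle a_i,y_i-y\rangle\ge\frac{W_i-\Psi(y)}{\lambda_i}-\alpha\lambda_i\qquad\forall y.\tag{3.10}$$

Consider a block $\mathcal I$ of consecutive indices with last element $I$. Put $M_{I+1}=0$ and, for $i\in\mathcal I$,

$$M_i=\max_{i\le j\le I}W_j,\qquad R_i=\frac{M_i-M_{i+1}}{\lambda_i},\qquad D_i=\max\{R_i-\alpha\lambda_i,0\}.$$

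Since $W_i\le M_i=\sum_{j=i}^I\lambda_jR_j$, summing geometric series gives

$$\sum_{i\in\mathcal I}\frac{W_i}{\lambda_i}\le2\sum_{i\in\mathcal I}R_i\le2\sum_{i\in\mathcal I}D_i+4t_0.\tag{3.11}$$

If $D_i>0$, then $M_i=W_i$, and (3.10) gives

$$\langle a_i,y_i-y\rangle\ge D_i\qquad\text{for }y\in\{y_{i+1},\dots,y_I,0\}.\tag{3.12}$$

In particular, $D_i\le t_{i+1}-t_i$ for $i<I$, and $D_I\le t_I$. Taking $\mathcal I=\{0,\dots,I\}$ in (3.11) proves (a).

For (b), let $\eta,N_0$ be given by Lemma 3.1 for $(d,\beta/4)$. Choose an integer $q$ with $2^{-q}\le\min\{\eta/2,\beta/20\}$, and put $N=2qN_0$. Suppose that $I_1,\dots,I_N$ exist. Apply the construction above separately to the blocks

$$\mathcal I_s=\{i:I_{(2s-1)q}<i\le I_{2sq}\},\qquad s=1,\dots,N_0,$$

and put $T_s=t_{I_{2sq}}$. By (3.11) and (a),

$$2\sum_{i\in\mathcal I_s}D_i\ge\beta T_s-10\,t_{I_{(2s-1)q}}\ge\beta T_s/2.\tag{3.13}$$

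We check that the indices in these blocks with $D_i>0$ form an $\eta$-chain. Condition (3.1) is immediate. Inequality (3.12) gives (3.2), except for pairs in different blocks. If $j$ lies in a later block than $i$, then $j\ge i+q$ and $t_j\ge2t_i$. Also, (3.9) with $y=0$ gives $\Psi(y_j)\le\lambda_jt_j$. By (3.10),

$$\langle a_i,y_i-y_j\rangle\ge\frac{W_i}{\lambda_i}-\alpha\lambda_i-2^{-q}t_j\ge D_i-\eta(t_j-t_i).$$

By (3.13), all $T_s$ are $\beta/4$-rich for this chain. This contradicts Lemma 3.1. □

### 3.3 The length bound

**Theorem 3.1.** *For every $d\ge1$ and $c\in(0,1]$ there is a constant $\Gamma(d,c)$ with the following property. Let $\Psi:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ be proper and convex, with a minimizer $y^*$. Let $y_k\in\mathbb R^d$, $V_k\in\mathbb R$ and $g_k,\ell_k\in[0,\infty)$ be adapted to a filtration $(\mathcal F_k)$. Assume that $y_0$ and $V_0$ are deterministic, and that $\ell_k=0$ whenever $g_k=0$. Suppose that for some constant $\alpha\ge0$, almost surely for every $k$,*

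$$\mathbb E[\|y_{k+1}-y_k\|\mid\mathcal F_k]\le\ell_k,\tag{P1}$$

$$\mathbb E[V_{k+1}\mid\mathcal F_k]\le V_k-c\,g_k\ell_k,\tag{P2}$$

$$\Psi(y_k)\le V_k\le\Psi(y)+g_k\|y-y_k\|+\alpha g_k^2\qquad\forall y.\tag{P3}$$

*Then*

$$\mathbb E\sum_{k\ge0}\|y_{k+1}-y_k\|\le\mathbb E\sum_{k\ge0}\ell_k\le\Gamma(d,c)\Big(\|y_0-y^*\|+\sqrt{\alpha\,(V_0-\Psi(y^*))}\Big).$$

*Proof.* The first inequality follows from (P1). For the second, normalize so that $y^*=0$ and $\Psi(0)=0$. Condition (P3) is preserved when $\alpha$ increases, so we may assume $\alpha>0$ and recover $\alpha=0$ as a limit.

Fix $\lambda_0>0$ and let $\lambda_i=2^{-i}\lambda_0$. Define

$$\tau_i=\inf\{k:g_k\le\lambda_i\},\qquad
t_i=\|y_0\|+\alpha\lambda_0+\sum_{k<\tau_i}\big(\|y_{k+1}-y_k\|+\ell_k\big).$$

Put $H_i=V_{\tau_i}/\lambda_i$ if $\tau_i<\infty$, and $H_i=0$ otherwise. Both $t_i$ and $H_i$ are $\mathcal F_{\tau_i}$-measurable.

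By (P2) and (P3), $V_k+c\sum_{j<k}g_j\ell_j$ is a nonnegative supermartingale. We have $g_k>\lambda_0$ for $k<\tau_0$, and $g_k>\lambda_i/2$ for $k<\tau_{i+1}$. Optional stopping and (P1) therefore give

$$\mathbb Et_0\le\|y_0\|+\alpha\lambda_0+\frac{2V_0}{c\lambda_0},\qquad
\mathbb E[t_{i+1}-t_i\mid\mathcal F_{\tau_i}]\le\frac4cH_i.\tag{3.14}$$

Since $\mathbb EH_i\le V_0/\lambda_i$, every $t_i$ is integrable.

On almost every sample path, Lemma 3.2 applies to the points $y_{\tau_i}$ and the values $V_{\tau_i}$, as long as $\tau_i<\infty$. Hence $S_I=\sum_{i\le I}H_i$ satisfies $S_I\le6t_I$. This remains true when $\tau_I=\infty$, because $S_I$ then stops increasing.

Take $\beta=c/8$, and let $N$ be given by Lemma 3.2(b). Call $I$ *heavy* if $S_I\ge\beta t_I$. Fix an integer $J$. Put $J_0=0$ and

$$J_{r+1}=\min\big(J,\ \inf\{I>J_r:\ I\text{ is heavy and }t_I\ge2t_{J_r}\}\big).$$

These are stopping times for $(\mathcal F_{\tau_i})$.

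We claim that $J_{N+1}=J$. Otherwise $J_1,\dots,J_{N+1}$ are heavy, and their clock values at least double each time. All indices with $\tau_i=\infty$ have the same positive clock value, so $\tau_{J_N}<\infty$. Then $J_1,\dots,J_N$ contradict Lemma 3.2(b).

Every $I<J_{r+1}$ either is not heavy or satisfies $t_I\le2t_{J_r}$. Thus

$$\sum_{i<J_{r+1}}H_i\le\beta t_{J_{r+1}}+12t_{J_r}.$$

The event $\{i<J_{r+1}\}$ belongs to $\mathcal F_{\tau_i}$, so (3.14) yields

$$\mathbb Et_{J_{r+1}}\le\mathbb Et_0+\frac4c\,\mathbb E\sum_{i<J_{r+1}}H_i\le\Big(1+\frac{48}c\Big)\mathbb Et_{J_r}+\frac12\mathbb Et_{J_{r+1}}.$$

It follows that, for every $J$,

$$\mathbb Et_J\le(2+96/c)^{N+1}\,\mathbb Et_0.\tag{3.15}$$

Let $\tau=\sup_i\tau_i$. If $\tau<\infty$, then $g_\tau=0$, and so $V_\tau=0$ by (P3). Condition (P2) then forces $g_k\ell_k=0$, and hence $\ell_k=0$, for all $k\ge\tau$ almost surely. Therefore $\sum_k\ell_k\le\lim_Jt_J$. Let $J\to\infty$ in (3.15), and take the infimum over $\lambda_0$ of the first bound in (3.14). □

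**Corollary 3.2.** *Let $F$ be convex and differentiable on $\mathbb R^d$, with a minimizer $x^*$. Let an adapted sequence with deterministic $x_0$ satisfy (1.3) with $c\in(0,1]$, and let $x_{k+1}=x_k$ whenever $\nabla F(x_k)=0$. Then its expected length is at most $\Gamma(d,c)\|x_0-x^*\|$, and it converges almost surely.*

*Proof.* Apply Theorem 3.1 with $V_k=F(x_k)$, $g_k=\|\nabla F(x_k)\|$, $\ell_k=\mathbb E[\|x_{k+1}-x_k\|\mid\mathcal F_k]$ and $\alpha=0$. □

**Remark 3.1.** Suppose also that $\nabla F$ is $L$-Lipschitz. Consider $x_{k+1}=x_k-B_k^{-1}v_k$, where $v_k$ is an unbiased gradient estimate with $\mathbb E[\|v_k\|^2\mid\mathcal F_k]\le\rho\|\nabla F(x_k)\|^2$ for some $\rho\ge1$. Let $B_k$ be any $\mathcal F_k$-measurable matrix with $\kappa I\preceq B_k\preceq C\kappa I$. If $\kappa\ge CL\rho$, the descent lemma gives (1.3) with $c=1/(2C\sqrt\rho)$. Thus the corollary covers any finite level of relative noise.

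## 4 IPSS for (1.1) with smooth or weakly smooth $f$

### 4.1 A common estimate

We add two terms to $F$. One pays for the variance, in the spirit of [13, 16]. The other pays for all future errors and is a convex function of one extra variable.

**Lemma 4.1.** *Suppose that A1–A3 hold. Assume that $\sigma_k=\sqrt{\kappa_k(\chi_k+2\varepsilon_k)}$ is finite and nonincreasing, and that $Z=\sum_k\sigma_k/\kappa_k<\infty$. Then*

$$\mathbb E\sum_{k\ge0}\|x_{k+1}-x_k\|\le\Gamma_1\bigg(\|x_0-x^*\|+\sqrt m\,Z+\sqrt{\frac{m\,(F(x_0)-F^*)}{\kappa_0}}\bigg),\tag{4.1}$$

*where $\Gamma_1$ depends only on $d$, $C$ and $\Lambda$. In particular, $x_k$ converges almost surely. If $\sum_k1/\kappa_k=\infty$, its limit is almost surely a minimizer of $F$.*

*Proof.* Let $r=k\bmod m$ and define

$$Y_k=\frac{mL^2}{b}\sum_{j=k-r}^{k-1}\|s_j\|^{2\nu},\qquad U_k=\frac{2(m-r)Y_k}{\kappa_k}.$$

We have $\|x_k-\tilde x\|^\nu\le\sum_{j=k-r}^{k-1}\|s_j\|^\nu$. Hence (2.1) and the Cauchy–Schwarz inequality give $\mathbb E[\|\xi_k\|^2\mid\mathcal F_k]\le Y_k$. Since $\kappa_k$ is nondecreasing,

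$$U_{k+1}\le U_k-\frac{2Y_k}{\kappa_k}+\frac{2m^2L^2}{b\kappa_k}\|s_k\|^{2\nu}.\tag{4.2}$$

This includes the case $r=m-1$, in which $U_{k+1}=0$.

Put $z_k=\sum_{j\ge k}\sigma_j/\kappa_j$. Let $\psi$ be the continuous function that vanishes on $(-\infty,0]$, has slope $2\sigma_k$ on $(z_{k+1},z_k)$, and has slope $2\sigma_0$ beyond $z_0$. It is convex because $\sigma_k$ is nonincreasing. Moreover,

$$2\sigma_k\in\partial\psi(z_k),\qquad\psi(z_k)-\psi(z_{k+1})=\frac{2\sigma_k^2}{\kappa_k},\qquad\psi(z_0)\le2\sigma_0Z\le2\kappa_0Z^2.\tag{4.3}$$

We apply Theorem 3.1 in $\mathbb R^{d+1}$ to $\Psi(w,z)=F(\Phi^{-1}(w))+\psi(z)$, which is set to $+\infty$ when $w$ is outside the range of $\Phi$. Take

$$y_k=(\Phi(x_k),z_k),\qquad V_k=F(x_k)+\psi(z_k)+U_k,$$

$$G_k=\sqrt{\kappa_kP_k+Y_k+\sigma_k^2},\qquad g_k=3\sqrt C\,G_k,\qquad\ell_k=\Lambda g_k/\kappa_k.$$

By (2.2) and the Cauchy–Schwarz inequality,

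$$\mathbb E[\|y_{k+1}-y_k\|\mid\mathcal F_k]\le\frac\Lambda{\kappa_k}\Big(\sqrt{2C\kappa_kP_k}+\sqrt{Y_k}+2\sigma_k\Big)\le\frac{\Lambda\sqrt{2C+5}}{\kappa_k}G_k\le\ell_k.$$

This is (P1).

Adding (2.3), (4.2) and the identity in (4.3), and using (2.4), gives

$$V_{k+1}\le V_k-P_k+\frac{\|\xi_k\|^2-2Y_k}{\kappa_k}+\chi_k+2\varepsilon_k-\frac{2\sigma_k^2}{\kappa_k}.$$

Hence $\mathbb E[V_{k+1}\mid\mathcal F_k]\le V_k-G_k^2/\kappa_k$. This is (P2) with $c=1/(9C\Lambda)$.

Clearly $\Psi(y_k)\le V_k$. By Lemma 2.2 and (4.3),

$$V_k-\Psi(w,z)\le2\sqrt C\,G_k\|w-\Phi(x_k)\|+2G_k|z-z_k|+\frac{2mG_k^2}{\kappa_k}\le g_k\|(w,z)-y_k\|+\frac m{\kappa_0}g_k^2.$$

This is (P3) with $\alpha=m/\kappa_0$.

The point $y^*=(\Phi(x^*),0)$ minimizes $\Psi$, and

$$\|y_0-y^*\|\le\Lambda\|x_0-x^*\|+Z,\qquad V_0-\Psi(y^*)\le F(x_0)-F^*+2\kappa_0Z^2.$$

Theorem 3.1 now bounds $\mathbb E\sum_k\ell_k$ by the right side of (4.1). Since $\|s_k\|\le\|y_{k+1}-y_k\|$, this proves (4.1).

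Finally, Lemma 2.2 gives

$$F(x_k)-F^*\le\Lambda g_k\|x_k-x^*\|+g_k^2/\kappa_0.\tag{4.4}$$

Almost surely $\sum_kg_k/\kappa_k<\infty$. If $\sum_k1/\kappa_k=\infty$, this implies $\liminf g_k=0$. By (4.4) and the lower semicontinuity of $F$, the limit of $x_k$ is a minimizer. □

### 4.2 Smooth $f$

The condition on $\kappa$ in the next theorem follows from the condition in [16, Theorem 3.1], which reads $\kappa\ge L\max\{4,1+2m/\sqrt b\}$.

**Theorem 4.1.** *Suppose that A1–A3 hold with $\nu=1$ and $\kappa_k\equiv\kappa\ge L(1+2m/\sqrt b)$. If $\sum_k\sqrt{\varepsilon_k}<\infty$, then IPSS converges almost surely to a minimizer of $F$. Its expected length satisfies (4.1) with $Z=\sum_k\sqrt{2\varepsilon_k/\kappa}$.*

*Proof.* We have $\kappa(\kappa-L)\ge4m^2L^2/b$, so $\chi_k=0$ by (2.4). Thus $\sigma_k=\sqrt{2\kappa\varepsilon_k}$, which is nonincreasing by A2. Apply Lemma 4.1. □

The stationarity measure of [16] is $\mathcal G(x_k)=B_k(x_k-\bar x_k)$.

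**Corollary 4.1.** *Under the conditions of Theorem 4.1, $\sum_k(F(x_k)-F^*)<\infty$ almost surely. If $R$ is uniform on $\{0,\dots,T-1\}$ and independent of the run, then $\mathbb E\|\mathcal G(x_R)\|=\mathcal O(1/T)$.*

*Proof.* The proof of Lemma 4.1 gives $\mathbb E\sum_kg_k<\infty$. The first claim follows from (4.4), because almost every path is bounded. The second follows from $\|\mathcal G(x_k)\|\le C\sqrt{2C\kappa P_k}\le Cg_k$, which is a consequence of (2.2). □

**Remark 4.1.** Without A3, the bound in [16] gives $\mathbb E\|\mathcal G(x_R)\|=\mathcal O(T^{-1/2})$ for summable tolerances. Its constant, unlike ours, does not depend on $d$.

### 4.3 Weakly smooth $f$

**Theorem 4.2.** *Suppose that A1–A3 hold with $\nu\in(0,1)$, and that*

$$\sum_k\kappa_k^{-1/(1-\nu)}<\infty,\qquad\sum_k\sqrt{\varepsilon_k/\kappa_k}<\infty.\tag{4.5}$$

*Then, for any $m$ and $b$, the iterates of IPSS have finite expected length and converge almost surely. If also $\sum_k1/\kappa_k=\infty$, their limit is almost surely a minimizer of $F$.*

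*Proof.* Substituting $r=(L/\kappa_k)^{1/(1-\nu)}t$ in (2.4) gives

$$\chi_k=\Theta\,\kappa_k\Big(\frac L{\kappa_k}\Big)^{2/(1-\nu)},\qquad
\Theta=\sup_{t\ge0}\Big\{\frac{t^{1+\nu}}{1+\nu}+\frac{2m^2}{b}t^{2\nu}-\frac{t^2}2\Big\}<\infty.$$

Thus $\kappa_k\chi_k$ is a constant multiple of $\kappa_k^{-2\nu/(1-\nu)}$, and $\sigma_k$ is nonincreasing by A2. Also,

$$\sigma_k/\kappa_k\le\sqrt\Theta\,(L/\kappa_k)^{1/(1-\nu)}+\sqrt{2\varepsilon_k/\kappa_k},$$

which is summable by (4.5). Apply Lemma 4.1. □

### 4.4 Sharpness of the conditions

The second series in (4.5) must converge for a simple reason. If $f=h=0$ and $B_k=\kappa_kI$, Step 4 permits any step of length $\sqrt{2\varepsilon_k/\kappa_k}$. The examples below instead use the freedom in the metric. All their components $f_i$ are equal, so $v_k=\nabla f(x_k)$ for every $m$ and $b$.

**Theorem 4.3.** *Fix $C>1$ and put $\vartheta=(\sqrt C-1)/(\sqrt C+1)$.*

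*(a) Let $\kappa_k\equiv\kappa$, and let $\varepsilon_k$ be nonincreasing with $\sum_k\sqrt{\varepsilon_k}=\infty$. There is a convex problem on $\mathbb R^2$ and an unbounded run of IPSS satisfying A1–A3 with $\nu=1$, in which every $x_{k+1}$ is a $(0,\varepsilon_k)$-solution.*

*(b) Let $\nu\in(0,1)$, and let $\kappa_k>0$ be nondecreasing with $\sum_k\kappa_k^{-1/(1-\nu)}=\infty$. There is a convex problem on $\mathbb R^2$ and an unbounded run of IPSS satisfying A1–A3, with $h=0$ and $\varepsilon_k=0$.*

*(c) Any constant $\Gamma_1$ for which Theorem 4.1 holds satisfies $\Gamma_1\ge(1+\vartheta^2)^{(d-1)/2}-1$, even if only convex quadratics and exact steps are considered.*

*Proof.* For (a) and (b), write $x_k=(y_k,z_k)$ and use the matrices

$$B_k^{-1}=\frac{\theta_k}{(1+\vartheta)\kappa_k}\begin{pmatrix}1&\pm\vartheta\\\pm\vartheta&1\end{pmatrix},\qquad\theta_k\in\{C^{-1/2},1\}.$$

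The eigenvalues of $B_k^{-1}$ are $\theta_k/\kappa_k$ and $\theta_k/(\sqrt C\kappa_k)$, so A2 holds. If $x_{k+1}=x_k-B_k^{-1}(p_k,0)^{\mathsf T}$, the sign can be chosen so that $z_{k+1}-z_k=\vartheta|y_{k+1}-y_k|$. It therefore suffices to arrange that $\sum_k|y_{k+1}-y_k|=\infty$.

(a) Take $f=0$, $h(y,z)=\kappa y^2/2$ and $\theta_k=1$. Put

$$r_k=\tfrac15\sqrt{2\varepsilon_k/\kappa},\qquad y_k=(-1)^kr_k,\qquad p_k=(1+\vartheta)\kappa(y_k-y_{k+1}).$$

Then $|p_k-\kappa y_{k+1}|\le5\kappa r_k=\sqrt{2\kappa\varepsilon_k}$. This is equivalent to $(p_k,0)\in\partial_{\varepsilon_k}h(x_{k+1})$, so $x_{k+1}$ is a $(0,\varepsilon_k)$-solution. Moreover, $\sum_k|y_{k+1}-y_k|\ge\sum_kr_k=\infty$.

(b) Take $f(y,z)=L|y|^{1+\nu}/(2+2\nu)$, which satisfies A1. The exact step is

$$y_{k+1}=y_k-\theta_ka_k|y_k|^\nu\operatorname{sign}y_k,\qquad a_k=\frac L{2(1+\vartheta)\kappa_k}.$$

Define the nonincreasing sequence $r_k$ by $r_k^{1-\nu}=\frac12(1-C^{-1/2})a_k$. The two possible values of $y_{k+1}$ differ by $2r_k^{1-\nu}|y_k|^\nu$. We can therefore choose $\theta_k$ so that $|y_{k+1}|\ge r_k^{1-\nu}|y_k|^\nu$. Starting from $y_0=r_0$, induction gives $|y_k|\ge r_k$. Hence
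$$|y_{k+1}-y_k|\ge C^{-1/2}a_kr_k^\nu,$$
and the right side is a positive constant times $\kappa_k^{-1/(1-\nu)}$.

(c) Take $h=0$ and $f(x)=\frac12\sum_i\mu_i\langle e_i,x\rangle^2$, where $e_i$ is the standard basis and $0\le\mu_i\le L$. Let $x_0=(u_1,\dots,u_d)$ be the positive unit vector with $u_i=\vartheta\|(u_{i+1},\dots,u_d)\|$ for $i<d$. For $0\le i<d$ put

$$x^{(i)}=(1+\vartheta^2)^i(0,\dots,0,u_{i+1},\dots,u_d),\qquad w_i=x^{(i)}/\|x^{(i)}\|.$$

We show by induction that a finite run can end arbitrarily near $x^{(i)}$, with $\mu_1,\dots,\mu_i$ arbitrarily small and the other coefficients zero. The case $i=0$ is trivial.

Given such a run for $i-1$, choose $\mu_i>0$ so small that its endpoint changes by as little as desired. Continue with

$$B_k^{-1}=\frac{I-\vartheta(e_iw_i^{\mathsf T}+w_ie_i^{\mathsf T})}{(1+\vartheta)\kappa},$$

which satisfies A2. The first $i$ coordinates tend to zero. The remaining coordinates move in total by $\vartheta w_i$ times the value of coordinate $i$ at the start of this stage. The limit depends continuously on the starting point, and it equals $x^{(i)}$ when that point is $x^{(i-1)}$. This completes the induction.

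Finally, $\|x^{(d-1)}\|=(1+\vartheta^2)^{(d-1)/2}$. The origin is a minimizer at distance one from $x_0$, and $F(x_0)-F^*$ is arbitrarily small. Substitution in (4.1) proves (c). □

**Remark 4.2.** For the tolerances $\varepsilon_k=(k+1)^{-\delta}$ studied in [16], the best complexity bound there holds once $\delta>1$. In the setting of Theorem 4.1, with $C>1$ and $d\ge2$, convergence of the iterates is guaranteed exactly when $\delta>2$.

**Remark 4.3.** Let $\nu<1$, $C>1$ and $d\ge2$. Take exact steps and $\kappa_k=(k+1)^p$ with $0\le p\le1$. Under A1–A3, convergence to a minimizer is guaranteed exactly when $p>1-\nu$. The finite-horizon rule (4.1) of [16] grows with exponent $1-\nu$, so continuing it indefinitely just fails this condition.

## 5 Summary

For a convex function on $\mathbb R^d$ with a minimizer, strong descent in conditional expectation implies finite expected length. We used this to prove almost sure convergence of the IPSS iterates for objectives that attain their minimum and are convex up to a bi-Lipschitz change of variables. Under the monotonicity conditions in A2, the resulting summability conditions are sharp for $C>1$ and $d\ge2$. We have not treated tolerances that have no monotone majorant satisfying these conditions, and we have not determined the true growth of the length constant with the dimension.
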